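\documentclass[envcountsame,envcountsect,runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Fin}{\operatorname{Fin}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\bal}{\operatorname{bal}}

\begin{document}

\title{Decomposing B\"uchi and Emerson-Lei Automata into Small Deterministic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposing B\"uchi and Emerson-Lei Automata}
\institute{}
\maketitle

\begin{abstract}
Determinizing a B\"uchi automaton with $n$ states can require $2^{\Omega(n\log n)}$ states.
Product-based determinization of Emerson-Lei automata first writes the language as a union of deterministic automata, and pays this price for each of them.
We show that a union does not have to pay it.
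Every B\"uchi automaton with $n$ states is equivalent to a union of $n^{2+o(1)}$ deterministic automata, with one Rabin pair each and $2^{O(n\sqrt{\log n})}$ states in total.
For a transition-based Emerson-Lei automaton with acceptance formula $\beta$, we obtain a union with $2^{O(|\beta|+n\sqrt{\log n})}$ states in total.
If doubly exponentially many automata may be used, then each needs only $|\beta|\cdot 2^{n\log\log n+O(n)}$ states.
The factor $|\beta|$ disappears if intersections are allowed as well.
\end{abstract}

\section{Introduction}

Many algorithms for synthesis and probabilistic verification need an $\omega$-automaton that processes its input without guessing.
McNaughton~\cite{McNaughton66} proved that such an automaton always exists.
An equivalent form of his theorem says that the language of a B\"uchi automaton can be written as
\begin{equation}\label{eq:mcn}
  \bigcup_{1\le i\le r}\ \lang(\mathcal{B}_i)\setminus\lang(\mathcal{B}'_i)
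\end{equation}
with deterministic B\"uchi automata $\mathcal{B}_i$ and $\mathcal{B}'_i$.

The cost of producing \emph{one} deterministic automaton is well understood.
Safra's construction~\cite{Safra88} and its refinements~\cite{Piterman07,Schewe09} need $2^{O(n\log n)}$ states for an input with $n$ states.
This is optimal~\cite{CZ09}, even for Muller acceptance and a fixed alphabet~\cite{Yan08}.

A common way to cope with this cost is to work with several deterministic automata.
John, Jantsch, Baier and Kl\"uppelholz~\cite{JJBK21} do so for \emph{transition-based Emerson-Lei automata} (TELA), whose acceptance condition is a Boolean formula.
They split the formula into $m$ disjuncts with at most $k$ B\"uchi atoms each, and determinize the disjuncts separately.
The product of the resulting components is deterministic.
Their sum is nondeterministic only in the choice of the initial state, and has $m\cdot2^{O(n(\log n+\log k))}$ states.
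This avoids the double-exponential size of a deterministic automaton~\cite{SV89}.
However, each component still comes from a Safra-like construction, and a B\"uchi automaton is not split at all.

This paper asks whether Safra's construction can itself be split: does the term $n\log n$ belong to the components, or only to their product?
We show that it belongs only to the product.

\smallskip
\noindent\textbf{Contribution.}
We introduce a breakpoint construction that may lose a bounded number of runs at each breakpoint (Sec.~\ref{sec:units}).
With it, we decompose every B\"uchi automaton into a union of $n^{2+o(1)}$ deterministic automata with one Rabin pair each and $2^{O(n\sqrt{\log n})}$ states in total (Thm.~\ref{thm:few}).
Thus the form~\eqref{eq:mcn} of McNaughton's theorem has size $(n!)^{o(1)}$, and polynomially many initial states suffice to get below the lower bound for determinization.
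For a TELA with acceptance formula $\beta$ the total size is $2^{O(|\beta|+n\sqrt{\log n})}$ (Cor.~\ref{cor:tela}).

A second construction uses doubly exponentially many components, but reduces the size of each to $k\cdot 2^{n\log\log n+O(n)}$ (Thm.~\ref{thm:small}).
If intersections are allowed besides unions, the size of the components does not depend on the acceptance condition (Cor.~\ref{cor:bool}).
For unions, a component with $2^n$ states can be necessary over a growing alphabet (Prop.~\ref{prop:lower}).
To our knowledge, no upper bound $2^{o(n\log n)}$ was known before, even for the size of the individual components.

\smallskip
\noindent\textbf{Related work.}
Splitting an Emerson-Lei condition along its disjuncts goes back to~\cite{SV89}, and we use it as in~\cite{JJBK21}.
Li et al.~\cite{LTFVZ22} determinize the strongly connected components of a B\"uchi automaton separately.
A general component is again treated by a Safra-like construction.
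Translations of LTL into Boolean combinations of deterministic automata~\cite{MS17,EKS18} rely on the structure of the formula.
Chains of co-B\"uchi automata~\cite{ES22} also represent a language by several automata, which are history-deterministic.

Size $2^{O(n)}$ is known for limit-deterministic~\cite{CY95} and for finitely ambiguous~\cite{LP18} B\"uchi automata.
These automata may postpone their guess for an unbounded time, whereas a union has to guess before the first letter.
Kuperberg and Majumdar~\cite{KM19} obtain smaller automata for inputs of small width.
Our bounds need no assumption on the input.

We build on the breakpoint construction~\cite{MH84,CY95}.
Our units correspond to the nodes of a Safra tree, and we order them by age as in~\cite{Piterman07}.
The use of size thresholds is similar in spirit to the precision parameters in Parys's algorithm for parity games~\cite{Parys19}.
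The new ingredient is that a failed approximate breakpoint construction yields small cuts of the run graph, on which the next construction can count.
The probabilistic argument in Lem.~\ref{lem:search} is modelled on the one for universal traversal sequences~\cite{AKLLR79}, and Prop.~\ref{prop:lower} follows the style of Leung's lower bound~\cite{Leung98}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Automata.}
A TELA $\A=(Q,\Sigma,\delta,I,\alpha)$ has a finite set of states $Q$, a finite alphabet $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and initial states $I\subseteq Q$.
The condition $\alpha$ is a positive Boolean combination of atoms $\Inf(T)$ and $\Fin(T)$ with $T\subseteq\delta$, and $|\alpha|$ counts the occurrences of atoms.
A run satisfies $\Inf(T)$ if it takes transitions of $T$ infinitely often, and $\Fin(T)$ otherwise.
The language $\lang(\A)$ consists of the infinite words with a run from $I$ that satisfies $\alpha$.
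A TELA is \emph{deterministic} if it has one initial state and exactly one transition for each state and letter.
A \emph{B\"uchi condition} has the form $\Inf(T)$, and a \emph{Rabin pair} has the form $\Fin(T)\wedge\Inf(T')$.
Throughout, $n=|Q|\ge2$, logarithms are binary, and constants in $O(\cdot)$ are absolute.

A TELA is in \emph{$(m,k)$-DNF} if its condition is a disjunction of at most $m$ formulas
\begin{equation}\label{eq:disjunct}
  \Fin(T_0)\wedge\Inf(T_1)\wedge\dots\wedge\Inf(T_k),\qquad k\ge1 .
\end{equation}
Every condition $\beta$ can be rewritten in this form with $m\le2^{|\beta|}$ and $k\le|\beta|$.
One multiplies out, merges the $\Fin$ atoms of each disjunct, and pads with $\Fin(\varnothing)$ and $\Inf(\delta)$.

\begin{definition}
A \emph{decomposition} of $\A$ is a finite set of deterministic TELA, called \emph{components}, such that $\lang(\A)$ is the union of their languages.
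\end{definition}

The disjuncts of a DNF can be decomposed separately.
In all constructions and lemmas we therefore assume that $\alpha$ is the single formula~\eqref{eq:disjunct}.

\smallskip
\noindent\textbf{Run graphs.}
Fix a word $u=u_0u_1\ldots$, and let $R_t$ be the set of states reachable from $I$ on $u_0\ldots u_{t-1}$.
The \emph{run graph} has the vertices $(q,t)$ with $q\in R_t$, and we call $t$ the \emph{time} of $(q,t)$.
It has an edge from $(q,t)$ to $(q',t+1)$ if $(q,u_t,q')\in\delta\setminus T_0$.
This edge is an \emph{$l$-edge} if the transition is in $T_l$.
Paths may start at any vertex.
An infinite path is \emph{accepting} if it has infinitely many $l$-edges for each $1\le l\le k$.
Then $u\in\lang(\A)$ if and only if there is an accepting path.
For $P\subseteq R_t$, let $\theta_t(P)$ be the set of states reached from $P\times\{t\}$ by one edge, and $\theta^l_t(P)$ the set of those reached by one $l$-edge.

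A \emph{region} is a set $H$ of vertices, and we write $H_t=\{q\mid(q,t)\in H\}$.
The region of all vertices is $R$.
A region is \emph{live} if it contains an accepting path.
Suffixes of accepting paths are accepting, so liveness does not change if a region is modified at finitely many times.

\section{Approximate Breakpoints}\label{sec:units}

The classical breakpoint construction follows a set of runs and waits until all their current states have been reached through an accepting transition.
We will not wait for the last few of them.
This preserves soundness, but it may lose the accepting run.
We show that repeated failure gives useful information about the run graph.

\subsection{Rulers and Units}

We measure a set of runs on a cut of the run graph.
The vertices of a cut may have different times.

\begin{definition}[Ruler]
Let $w>0$ be real.
A \emph{ruler of width $w$} for a region $H$ is a finite or infinite sequence $(t_1,C_1),(t_2,C_2),\ldots$ with $t_0:=-1<t_1<t_2<\cdots$ such that for each $i\ge1$:
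\begin{enumerate}
\item $C_i$ is a set of at most $w$ vertices of $H$ with times in $(t_{i-1},t_i]$, and
\item every path in $H$ from time $t_{i-1}+1$ to time $t_i$ contains a vertex of $C_i$.
\end{enumerate}
We call $t_i$ a \emph{tick}, $(t_{i-1},t_i]$ its \emph{window}, and $C_i$ its \emph{cut}.
\end{definition}

The \emph{trivial ruler} for $R$ ticks at every time $t$, with the cut $R_t\times\{t\}$.
It has width $n$.
A live region has no infinite ruler of width less than $1$, since all cuts of such a ruler are empty.

\begin{definition}[Unit]\label{def:unit}
Let $H$ be a region with a ruler.
The \emph{unit} with \emph{domain} $D\subseteq H$ and \emph{threshold} $c\ge0$ computes regions $M\subseteq Z\subseteq D$ and indices $l_t\in\{1,\dots,k\}$.
Initially $Z_0=D_0$, $M_0=\varnothing$ and $l_0=1$.
At a tick $t$ with cut $C$, the unit
\begin{itemize}
\item \emph{resets} if $|C\cap Z|\le c$, and
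\item has a \emph{breakpoint} if it does not reset and $|C\cap(D\setminus M)|\le c$.
\end{itemize}
Resets and breakpoints are called \emph{events}.
The next values are:
\[
\begin{array}{l|l|l|l}
\text{at time }t\ &\ Z_{t+1}&\ M_{t+1}&\ l_{t+1}\\\hline
\text{no event}&\ \theta_t(Z_t)\cap D_{t+1}&\ \bigl(\theta_t(M_t)\cup\theta^{l_t}_t(Z_t)\bigr)\cap D_{t+1}\ &\ l_t\\
\text{breakpoint}\ &\ \theta_t(M_t)\cap D_{t+1}\ &\ \varnothing&\ (l_t\bmod k)+1\\
\text{reset}&\ D_{t+1}&\ \varnothing&\ l_t
\end{array}
\]
The unit is \emph{stable} if it has finitely many events.
It is \emph{accepting} if it has finitely many resets and infinitely many breakpoints.
\end{definition}

The set $D_{t+1}$ is allowed to depend on the events of the unit up to time $t$.
A unit is accepting, or stable, or resets infinitely often.
The next three lemmas say what is gained in each case.

\begin{lemma}\label{lem:sound}
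If a unit is accepting, then $u\in\lang(\A)$.
\end{lemma}

\begin{lemma}\label{lem:stable}
If a unit is stable and $D$ is live, then $M$ or $D\setminus Z$ is live.
\end{lemma}

Suppose that the unit resets at a tick $t$ with cut $C$.
Let $s$ be the time of the previous reset, or $s=-1$ if there is none.
Let $C'$ be the cut at the last breakpoint in $(s,t)$, or $C'=\varnothing$ if there is none.
The \emph{certificate} of the reset is
\[
  K=\bigl(C'\cap(D\setminus M)\bigr)\ \cup\ (C\cap Z).
\]

\begin{lemma}\label{lem:cert}
The certificate consists of at most $2c$ vertices of $D$ with times in $(s,t]$.
It meets every path in $D$ from time $s+1$ to time $t$.
\end{lemma}

The number of breakpoints between two resets is unbounded, but only the last one contributes to $K$.
This is why a breakpoint compares $M$ with the whole domain $D$ rather than with $Z$.

\subsection{Stages}

A stable unit splits its domain, and a resetting unit produces a narrower ruler for it.
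A stage combines the two effects.
Fix an integer $b\ge2$.

\begin{definition}[Stage]\label{def:stage}
Let $H$ be a region with a ruler of width $w$.
The \emph{stage} on $H$ consists of units $1,2,\ldots$, all with this ruler and the threshold $c=w/(2b)$.
Unit $j$ works on $j$ disjoint \emph{parts} $G^{j,1},\dots,G^{j,j}\subseteq H$, where $G^{1,1}=H$.
It has a \emph{pointer} $p^j_t\in\{1,\dots,j\}$ with $p^j_0=1$.
The pointer advances cyclically from time $t$ to $t+1$ if unit $j$ resets at $t$, and is unchanged otherwise.
Writing $p=p^j_t$, the domain of unit $j$ is $D^j_t=G^{j,p}_t$, and its regions $Z^j,M^j$ define the next parts:
\[
G^{j+1,i}_t=\begin{cases}
M^j_t&\text{if }i=p,\\
D^j_t\setminus Z^j_t&\text{if }i=j+1,\\
G^{j,i}_t&\text{otherwise.}
\end{cases}
\]
The \emph{derived ruler} of $G^{j,i}$ ticks when unit $j$ resets while its pointer is $i$.
Its cuts are the certificates of these resets.
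\end{definition}

The pointer is constant on the interval $(s,t]$ of Lem.~\ref{lem:cert}, and this interval lies in the window of $t$ in the derived ruler.
So on every word, the derived ruler is a ruler for $G^{j,i}$ of width $2c=w/b$.
Note also that no unit depends on a later one.

A stable unit needs more than $c$ vertices of each late cut in $Z$, and more than $c$ in $D\setminus M$.
This limits the number of stable units and gives the key lemma.

\begin{lemma}\label{lem:stage}
Let $H$ be live and let its ruler be infinite.
Then there is $j\le4b$ such that
\begin{enumerate}
\item unit $j$ is accepting, or
\item for some $i\le j$, the part $G^{j,i}$ is live and its derived ruler is infinite.
\end{enumerate}
\end{lemma}

\section{Decomposition into Few Components}\label{sec:few}

In the second case of Lem.~\ref{lem:stage}, the lemma applies again to $G^{j,i}$, with a width that is $b$ times smaller.
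We use one component for each possible sequence of outcomes.
Let
\[
  h=\bigl\lceil\sqrt{\log n}\,\bigr\rceil\qquad\text{and}\qquad b=2^h .
\]

\begin{definition}\label{def:address}
An \emph{address} is a sequence $\sigma=(j_0,i_0)\dots(j_{d-1},i_{d-1})\,j_d$ with $0\le d\le h$, $1\le j_r\le4b$ and $1\le i_r\le j_r$.
It describes stages $0,\dots,d$, where stage $r$ runs only its units $1,\dots,j_r$.
Stage $0$ works on $H^0=R$ with the trivial ruler.
Stage $r+1$ works on the part $H^{r+1}=G^{j_r,i_r}$ of stage $r$ with its derived ruler, of width $n/b^{r+1}$.
The language $L_\sigma$ consists of the words on which unit $j_d$ of stage $d$ is accepting.
\end{definition}

\begin{lemma}\label{lem:cover}
There are $n^2\,2^{O(\sqrt{\log n})}$ addresses, and $\lang(\A)=\bigcup_\sigma L_\sigma$.
\end{lemma}

It remains to recognize $L_\sigma$ with few states.
The next stage works inside a single part, so it refines only one of the $O(b)$ classes created by the units before the last one.
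Only the sets $Z$ and $M$ of the last unit of each stage overlap with later stages.
Hence at any time the states of $\A$ fall into $O(h\,b\,3^h)=2^{O(\sqrt{\log n})}$ classes, whereas a Safra tree distinguishes up to $n$.
The cuts are cheap to store, because the units only count their vertices.

\begin{lemma}\label{lem:size}
Each $L_\sigma$ is recognized by a deterministic automaton $\D_\sigma$ with one Rabin pair and $2^{O(n\sqrt{\log n}+\log^2k)}$ states.
\end{lemma}

Applying Lems.~\ref{lem:cover} and~\ref{lem:size} to each disjunct gives the main result.

\begin{theorem}\label{thm:few}
Every TELA in $(m,k)$-DNF with $n$ states has a decomposition into $m\cdot n^2\,2^{O(\sqrt{\log n})}$ components, each with one Rabin pair and $2^{O(n\sqrt{\log n}+\log^2k)}$ states.
In particular, every B\"uchi automaton with $n$ states has a decomposition with $n^{2+o(1)}$ components and $2^{O(n\sqrt{\log n})}$ states in total.
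\end{theorem}

A component with the pair $\Fin(T)\wedge\Inf(T')$ recognizes the difference of two deterministic B\"uchi languages, so this bounds the size of~\eqref{eq:mcn}.
The disjoint union of the components also needs just one Rabin pair: unite all $\Fin$ sets and unite all $\Inf$ sets.
With $m\le2^{|\beta|}$ and $k\le|\beta|$ we get the following.

\begin{corollary}\label{cor:tela}
Every TELA with $n$ states and acceptance condition $\beta$ is equivalent to an automaton with one Rabin pair and $2^{O(|\beta|+n\sqrt{\log n})}$ states whose only nondeterministic choice is the initial state.
\end{corollary}

Several initial states are essential here, already for B\"uchi inputs.
Yan~\cite{Yan08} gives $n$-state B\"uchi automata over a fixed alphabet whose equivalent deterministic state-based Muller automata need $2^{\Omega(n\log n)}$ states.
This bound carries over to deterministic TELA, since over a fixed alphabet it costs a constant factor to remember the last transition.

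\section{Decomposition into Small Components}\label{sec:small}

We now reduce the size of the individual components, without regard to their number.
The factor $3^h$ above is caused by the units that supply rulers.
With many components we can do without them and search directly for the most balanced way to split a region.

\subsection{Balanced Threads}

\begin{definition}
A region $X\subseteq H$ is a \emph{thread} of $H$ if $X_{t+1}=\theta_t(X_t)\cap H_{t+1}$ for all large $t$.
Its \emph{sides} are $X$ and $H\setminus X$.
It is \emph{$c$-balanced} if $|X_t|\ge c$ and $|H_t\setminus X_t|\ge c$ for all large $t$.
The \emph{balance} $\bal(H)$ is the largest integer $c$ such that $H$ has a $c$-balanced thread.
\end{definition}

We have $0\le\bal(H)\le n/2$.
A path in $H$ that enters a thread late enough stays in it.
So if $H$ is live, then every thread of $H$ has a live side.
A side can still contain almost all states at some times, but the balance decreases quickly.

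\begin{lemma}\label{lem:halve}
Let $H'$ be a side of a $\bal(H)$-balanced thread of $H$, and let $H''$ be a side of a $\bal(H')$-balanced thread of $H'$.
Then $\bal(H')\le\bal(H)$ and $\bal(H'')\le\bal(H)/2$.
\end{lemma}

The \emph{exact unit} on $H$ is the unit with domain $H$, threshold $0$ and the trivial ruler for $R$.
It resets when $Z_t=\varnothing$, and has a breakpoint when $M_t=H_t\ne\varnothing$.

\begin{lemma}\label{lem:exact}
If $H$ is live and $\bal(H)=0$, then the exact unit on $H$ is accepting.
\end{lemma}

\subsection{Finding a Balanced Thread}

A deterministic automaton can look for a balanced thread by trying candidates from a fixed list.
We will nest $O(\log n)$ such searches, so we cannot afford $n$ bits for each list position.
The next lemma allows shorter lists when the balance is small.
For a fixed region $H$, a time $t$ and $P\subseteq H_t$, let $P[s]$ be the set of states at time $s\ge t$ that are reachable from $P\times\{t\}$ by a path in $H$.

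\begin{lemma}\label{lem:gen}
Let $c\ge1$ be an integer and $S\subseteq H_t$.
If $|S[s]|\ge c$ for all $s\ge t$, then some $P\subseteq S$ with $|P|=c$ satisfies $|P[s]|\ge c$ for all $s\ge t$.
\end{lemma}

\begin{definition}[Searcher]
Let $1\le c\le n/2$ be an integer.
A \emph{$c$-list} is a sequence $(P_0,\dots,P_{\lambda-1})$ of $c$-element subsets of $Q$, of length $\lambda=4n\binom nc$.
Its \emph{searcher} on $H$ starts with $j_0=0$ and $X_0=P_0\cap H_0$.
It \emph{fails} at time $t$ if $|X_t|<c$ or $|H_t\setminus X_t|<c$.
In that case $j_{t+1}=(j_t+1)\bmod\lambda$ and $X_{t+1}=P_{j_{t+1}}\cap H_{t+1}$.
Otherwise $j_{t+1}=j_t$ and $X_{t+1}=\theta_t(X_t)\cap H_{t+1}$.
\end{definition}

\begin{lemma}\label{lem:search}
For every word $u$ and every region $H$ with $\bal(H)\ge c\ge1$, there is a $c$-list whose searcher on $H$ fails only finitely often.
The region $X$ computed by this searcher is a $c$-balanced thread of $H$.
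\end{lemma}

\subsection{The Components}

The list in Lem.~\ref{lem:search} depends on the word, so we use all lists.
A \emph{plan} consists of a number $d\le2\log n$ and, for each $0\le i<d$, of
\begin{itemize}
\item an integer $c_i$ with $1\le c_i\le n/2^{1+\lfloor i/2\rfloor}$,
\item a $c_i$-list, and
\item the choice of one of the two sides.
\end{itemize}
The automaton of the plan starts with $H^0=R$.
It runs the $i$-th searcher on $H^i$, which gives a region $X^i$, and lets $H^{i+1}$ be $X^i$ or $H^i\setminus X^i$ as chosen.
It accepts if the exact unit on $H^d$ is accepting.

\begin{theorem}\label{thm:small}
Every TELA in $(m,k)$-DNF with $n$ states has a decomposition into $m\cdot2^{2^{O(n)}}$ components, each with one Rabin pair and at most $k\cdot2^{n\log\log n+O(n)}$ states.
\end{theorem}

The searchers do not look at $T_1,\dots,T_k$, and the factor $k$ comes from the index of the exact unit alone.
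It can be removed by checking these sets in separate automata.

\begin{corollary}\label{cor:bool}
The language of every TELA with $n$ states, whatever its acceptance condition, is a finite union of finite intersections of languages of deterministic automata with one Rabin pair and $2^{n\log\log n+O(n)}$ states.
\end{corollary}

For unions, no number of components brings their size below that of the subset construction.

\begin{proposition}\label{prop:lower}
For every $n$ there is a B\"uchi automaton with $n$ states and $2^n+n$ letters such that each of its decompositions has a component with at least $2^n$ states.
\end{proposition}

\section{Conclusion}

We have shown that every B\"uchi automaton is a union of polynomially many deterministic automata of total size $2^{O(n\sqrt{\log n})}$.
An Emerson-Lei condition $\beta$ adds a factor $2^{O(|\beta|)}$ to this size.
With doubly exponentially many components, each component for a B\"uchi automaton needs only $2^{n\log\log n+O(n)}$ states.
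The results are asymptotic, and they do not shrink the product of the components, to which the known lower bounds apply.

We do not know whether either bound is tight.
Our only lower bound is $2^n$, for the total size and for the size of a component alike.
In particular, it remains open whether every B\"uchi automaton has a decomposition with $2^{O(n)}$ states.

\begin{thebibliography}{99}

\bibitem{AKLLR79}
Aleliunas, R., Karp, R.M., Lipton, R.J., Lov\'asz, L., Rackoff, C.: Random walks, universal traversal sequences, and the complexity of maze problems. In: FOCS (1979)

\bibitem{CZ09}
Colcombet, T., Zdanowski, K.: A tight lower bound for determinization of transition labeled B\"uchi automata. In: ICALP (2009)

\bibitem{CY95}
Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. Journal of the ACM \textbf{42}(4), 857--907 (1995)

\bibitem{ES22}
Ehlers, R., Schewe, S.: Natural colors of infinite words. In: FSTTCS (2022)

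\bibitem{EKS18}
Esparza, J., K\v{r}et\'{\i}nsk\'y, J., Sickert, S.: One theorem to rule them all: A unified translation of LTL into $\omega$-automata. In: LICS (2018)

\bibitem{JJBK21}
John, T., Jantsch, S., Baier, C., Kl\"uppelholz, S.: Determinization and limit-determinization of Emerson-Lei automata. In: ATVA (2021). arXiv:2106.15892

\bibitem{KM19}
Kuperberg, D., Majumdar, A.: Computing the width of non-deterministic automata. Logical Methods in Computer Science \textbf{15}(4) (2019)

\bibitem{Leung98}
Leung, H.: Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata. SIAM Journal on Computing \textbf{27}(4), 1073--1082 (1998)

\bibitem{LTFVZ22}
Li, Y., Turrini, A., Feng, W., Vardi, M.Y., Zhang, L.: Divide-and-conquer determinization of B\"uchi automata based on SCC decomposition. In: CAV (2022). arXiv:2206.13739

\bibitem{LP18}
L\"oding, C., Pirogov, A.: On finitely ambiguous B\"uchi automata. In: DLT (2018)

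\bibitem{McNaughton66}
McNaughton, R.: Testing and generating infinite sequences by a finite automaton. Information and Control \textbf{9}, 521--530 (1966)

\bibitem{MH84}
Miyano, S., Hayashi, T.: Alternating finite automata on $\omega$-words. Theoretical Computer Science \textbf{32}(3), 321--330 (1984)

\bibitem{MS17}
M\"uller, D., Sickert, S.: LTL to deterministic Emerson-Lei automata. In: GandALF (2017)

\bibitem{Parys19}
Parys, P.: Parity games: Zielonka's algorithm in quasi-polynomial time. In: MFCS (2019)

\bibitem{Piterman07}
Piterman, N.: From nondeterministic B\"uchi and Streett automata to deterministic parity automata. Logical Methods in Computer Science \textbf{3}(3) (2007)

\bibitem{Safra88}
Safra, S.: On the complexity of $\omega$-automata. In: FOCS (1988)

\bibitem{SV89}
Safra, S., Vardi, M.Y.: On $\omega$-automata and temporal logic. In: STOC (1989)

\bibitem{Schewe09}
Schewe, S.: Tighter bounds for the determinisation of B\"uchi automata. In: FoSSaCS (2009)

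\bibitem{Yan08}
Yan, Q.: Lower bounds for complementation of $\omega$-automata via the full automata technique. Logical Methods in Computer Science \textbf{4}(1) (2008)

\end{thebibliography}

\appendix

\section{Proofs for Sec.~\ref{sec:units}}

We repeatedly use the following consequence of Def.~\ref{def:unit}.
As long as no event occurs, a path in $D$ that is in $Z$ stays in $Z$, and a path in $D$ that is in $M$ stays in $M$.

\begin{proof}[of Lem.~\ref{lem:sound}]
Let $r_1<r_2<\cdots$ be the breakpoints after the last reset.
Since $M\subseteq Z$, the update rules give:
\begin{itemize}
\item[(a)] for $t\ge r_1$, every vertex of $Z$ at time $t+1$ has a predecessor in $Z$.
\end{itemize}
The index has a constant value $l(i)$ on $(r_i,r_{i+1}]$, and $M_{r_i+1}=\varnothing$.
Induction on time gives:
\begin{itemize}
\item[(b)] every vertex of $M$ with time in $(r_i,r_{i+1}]$ is reached from a vertex of $Z$ at time $r_i+1$ by a path with an $l(i)$-edge.
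\end{itemize}
Let $V_i$ be the set of vertices of $Z$ at time $r_i+1$.
The unit does not reset at $r_{i+1}$, so $Z$ has a vertex in the window of $r_{i+1}$.
This window lies after $r_i$, so $V_i\ne\varnothing$ by (a).
Each vertex of $V_{i+1}$ has a predecessor in $M$ at time $r_{i+1}$.
By (b), it is reached from $V_i$ by a path with an $l(i)$-edge.

Fix one such path for each vertex of each $V_{i+1}$.
The sets $V_i$ are finite and nonempty, so by K\"onig's lemma some of these paths concatenate to an infinite path.
It is accepting because $l(i)$ cycles through $1,\dots,k$.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:stable}]
Take an accepting path in $D$ that starts after the last event.
From then on the index has a constant value $l$.
If the path never meets $Z$, then it lies in $D\setminus Z$.
Otherwise it stays in $Z$, later takes an $l$-edge, and stays in $M$ afterwards.
\qed
\end{proof}

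\begin{proof}[of Lem.~\ref{lem:cert}]
Each of the two sets forming $K$ has at most $c$ elements, by the conditions for a breakpoint and for a reset.
As $s$ is a tick or $-1$, the windows of all ticks in $(s,t]$ lie in $(s,t]$.
This proves the first statement.

Let $\pi$ be a path in $D$ from time $s+1$ to time $t$.
As $D\subseteq H$, it meets the cuts of all these ticks.
If there is no breakpoint in $(s,t)$, then $\pi$ lies in $Z$, because $Z_{s+1}=D_{s+1}$.
So it meets $C\cap Z$.

Otherwise let $r$ be the last breakpoint in $(s,t)$, and let $v$ be a vertex of $\pi$ in $C'$.
If $v\notin M$, then $v\in K$.
If $v\in M$, then $\pi$ is still in $M$ at time $r$, since $r$ is the only tick in its window.
Hence $\pi$ is in $Z$ from time $r+1$ to time $t$.
The window of $t$ lies in $(r,t]$, so $\pi$ meets $C\cap Z$.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:stage}]
We first show that if the units $1,\dots,j$ are all stable, then $j<4b$.
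The ruler is infinite, so it has a tick whose whole window comes after all events of these units.
Let $C$ be its cut.
The pointers of these units are constant in the window.
Define
\[
  f(x)=\max(0,\,2x-c)\qquad\text{and}\qquad
  \Phi_g=\sum_{1\le i\le g}f\bigl(|C\cap G^{g,i}|\bigr).
\]
For $g\le j$, let $x_0=|C\cap D^g|$, $x_1=|C\cap M^g|$ and $x_2=|C\cap(D^g\setminus Z^g)|$.
By Def.~\ref{def:stage},
\[
  \Phi_{g+1}=\Phi_g-f(x_0)+f(x_1)+f(x_2).
\]
We have $x_1+x_2\le x_0$.
Unit $g$ does not reset, so $x_2<x_0-c$, and it has no breakpoint, so $x_1<x_0-c$.
In particular $x_0>c$, and $f(x_0)=2x_0-c$.
We claim that $f(x_1)+f(x_2)\le2x_0-2c$.
\begin{itemize}
\item If both terms are positive, their sum is $2(x_1+x_2)-2c\le 2x_0-2c$.
\item If exactly one is positive, the sum is less than $2(x_0-c)-c$.
\item If neither is positive, the sum is $0<2x_0-2c$.
\end{itemize}
Thus $\Phi_{g+1}\le\Phi_g-c$.
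Since $\Phi_1=f(|C|)<2w$, we get $0\le\Phi_{j+1}<2w-jc$.
Hence $j<2w/c=4b$.

Now let $j\le4b$ be the first unit that is not stable.
If it is accepting, we are in case~1.
Otherwise it resets infinitely often.
Then it resets infinitely often with each pointer value, so all parts $G^{j,i}$ have an infinite derived ruler.

It remains to see that one of these parts is live.
The part $G^{1,1}=H$ is live.
Let $g<j$ and suppose that $G^{g,i}$ is live.
The pointer of unit $g$ eventually has a constant value $p$.
If $i\ne p$, then $G^{g+1,i}$ eventually agrees with $G^{g,i}$ and is live.
If $i=p$, then $D^g$ is live, and so $G^{g+1,p}$ or $G^{g+1,g+1}$ is live by Lem.~\ref{lem:stable}.
By induction, we are in case~2.
\qed
\end{proof}

\section{Proofs for Sec.~\ref{sec:few}}

\begin{proof}[of Lem.~\ref{lem:cover}]
The number of addresses is at most $(h+1)(4b)^{2h+1}=2^{2h^2+O(h)}$, and $h^2=\log n+O(h)$.
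Each $L_\sigma$ is contained in $\lang(\A)$ by Lem.~\ref{lem:sound}.

Conversely, let $u\in\lang(\A)$.
Then $H^0=R$ is live and has an infinite ruler of width $n$.
Suppose that $H^r$ is live and has an infinite ruler of width $n/b^r$.
This width is at least $1$, and $b^h\ge n$, so $r\le h$.
Apply Lem.~\ref{lem:stage} to the stage on $H^r$.
In case~1, end the address with $j_r=j$.
In case~2, append $(j_r,i_r)=(j,i)$ and continue with $H^{r+1}=G^{j,i}$.
As $r\le h$ holds at every step, case~1 eventually occurs and we obtain an address $\sigma$.
No unit depends on later units or later stages.
So the units described by $\sigma$ behave on $u$ as they did when we chose them, and $u\in L_\sigma$.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:size}]
The address describes $U\le4b(h+1)=2^{O(h)}$ units.
The \emph{signature} of a pair $(q,t)\in Q\times\mathbb N$ is the vector of $3U+1$ bits that records its membership in $R$ and in the regions $D,Z,M$ of each unit.
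The \emph{profile} of a finite set of vertices is the multiset of their signatures.

The \emph{pending set} of a unit at time $t$ is $C'\cap(D\setminus M)$ if its latest event before $t$ is a breakpoint with cut $C'$.
In all other cases it is empty.
The state of $\D_\sigma$ after $t$ letters consists of:
\begin{enumerate}
\item[(i)] the signature of $(q,t)$ for each $q\in Q$,
\item[(ii)] the pointer and the index of each unit at time $t$, and
\item[(iii)] for each stage $r<d$, the profile of the pending set of its last unit $j_r$.
\end{enumerate}

\noindent\emph{Transitions.}
We show by induction on $r$ that this state determines whether the ruler of stage $r$ ticks at $t$ and, if so, the profile of its cut.
The ruler of stage $0$ always ticks, and the profile of its cut is given by (i).
If the ruler of stage $r$ does not tick, then neither does that of stage $r+1$.
If it ticks with cut $C$, then the profile of $C$ determines $|C\cap Z|$ and $|C\cap(D\setminus M)|$ for each unit of the stage, and hence all its events.
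The ruler of stage $r+1$ ticks exactly if unit $j_r$ resets with pointer $i_r$.
Its cut is then the union of the pending set and $C\cap Z$.
These two sets lie in different windows, so the profile of the cut is the sum of their profiles, both of which are known.

Thus the state determines all events at time $t$, and the next values of (ii) and (iii).
Given the letter $u_t$, we compute $R_{t+1}$.
We then go through the stages and their units in order, and compute $D_{t+1}$, $Z_{t+1}$, $M_{t+1}$ and the next parts by Defs.~\ref{def:unit} and~\ref{def:stage}.
This gives the next value of (i), so $\D_\sigma$ is a deterministic automaton.
We keep only its reachable states.
Its condition is $\Fin(T)\wedge\Inf(T')$.
Here $T$ contains the transitions from states in which unit $j_d$ of stage $d$ resets, and $T'$ those from states in which it has a breakpoint.

\smallskip
\noindent\emph{Number of signatures.}
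Fix a word and a time $t$, and consider stage $r$ with $j=j_r$.
Each unit $g<j$ splits one current part into the three sets $M^g_t$, $Z^g_t\setminus M^g_t$ and $D^g_t\setminus Z^g_t$.
So $H^r_t$ is partitioned into $2j-1<8b$ possibly empty \emph{cells}: the sets $G^{j,i}_t$ for $i\le j$ and the sets $Z^g_t\setminus M^g_t$ for $g<j$.
The sets $D^g_t,Z^g_t,M^g_t$ for $g<j$ are unions of cells, and $D^j_t$ is a cell.
If $r<d$, then $H^{r+1}_t$ is a cell too.

Therefore two states of $R_t$ have the same signature if they agree on
\begin{itemize}
\item the largest $r$ such that they belong to $H^r_t$,
\item their cell in that stage, and
\item for the last unit of each stage, whether they are in $M_t$, in $Z_t\setminus M_t$, or in neither.
\end{itemize}
Indeed, in each earlier stage they lie in the same cell, and in each later stage they belong to none of the sets.
All states outside $R_t$ share one signature.
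So at most
\[
  \kappa=1+8b(h+1)\,3^{h+1}=2^{O(h)}
\]
signatures occur at any one time.

\smallskip
\noindent\emph{Number of states.}
Item (i) is described by a table of $\kappa$ signatures and a map from $Q$ to its rows.
This takes $\kappa(3U+1)+n\lceil\log\kappa\rceil=2^{O(h)}+O(nh)$ bits.
Item (ii) has at most $(4bk)^U$ values.

For (iii), note that a cut of stage $r+1$ is contained in the union of two cuts of stage $r$.
So the vertices of a cut of stage $r$ have at most $2^r$ different times.
A pending set therefore has at most $2^h\kappa$ different signatures, each with multiplicity at most $n$.
As $\log n\le h^2$, all profiles together take $2^{O(h)}$ bits.

The logarithm of the number of states is thus $O(nh)+2^{O(h)}+U\log k$.
Finally, $U\log k\le U^2+\log^2k$ and $2^{O(h)}=O(n)$, which gives the bound.
\qed
\end{proof}

\section{Proofs for Sec.~\ref{sec:small}}

\begin{proof}[of Lem.~\ref{lem:halve}]
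Let $X$ be a thread of $H$.
If $Y$ is a thread of $X$, then it is a thread of $H$, because $\theta_t(Y_t)\cap H_{t+1}\subseteq X_{t+1}$ for large $t$.
If $Y$ is a thread of $H\setminus X$, then $X\cup Y$ is a thread of $H$, because for large $t$
\[
\theta_t(X_t\cup Y_t)\cap H_{t+1}
=X_{t+1}\cup\bigl(\theta_t(Y_t)\cap(H_{t+1}\setminus X_{t+1})\bigr)
=X_{t+1}\cup Y_{t+1}.
\]
Call an ordered partition $(Y^1,\dots,Y^r)$ of a region a \emph{layering} if $Y^1\cup\dots\cup Y^i$ is a thread of that region for all $i<r$.
By the two observations, a layering of $X$ extends to a layering of $H$ by appending $H\setminus X$.
A layering of $H\setminus X$ extends to one of $H$ by prepending $X$.

A $\bal(H')$-balanced thread of $H'$ gives a layering of $H'$ with two layers.
Extend it to $H$.
The thread of $H$ that separates these two layers is $\bal(H')$-balanced.
So $\bal(H')\le\bal(H)$, and in the same way $\bal(H'')\le\bal(H')$.

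Now start with a $\bal(H'')$-balanced thread of $H''$, and extend its layering first to $H'$ and then to $H$.
We get four layers, each of which has at least $\bal(H'')$ states at all large times.
The union of the first two is a $2\bal(H'')$-balanced thread of $H$.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:exact}]
Let $\pi$ be an accepting path in $H$.
If $\pi$ is in $Z$ at time $t$, then there is no reset at $t$, and $\pi$ is in $Z$ at time $t+1$.
This holds at a breakpoint too, since then $M_t=H_t$.
Any reset after the start of $\pi$ puts $\pi$ into $Z$.
So there are only finitely many resets.

Suppose that the unit is stable.
As $\bal(H)=0$, a thread $Y$ of $H$ that is nonempty at all large times satisfies $Y_t=H_t$ infinitely often.
This applies to $Z$.
Hence $\pi$ is eventually in $Z$, and then eventually in $M$.
Take a vertex of $\pi$ in $M$ after the last event, and let $Y$ be the set of vertices reachable from it in $H$.
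Then $Y\subseteq M$, and $Y$ is a thread that contains a suffix of $\pi$.
So $M_t=H_t$ at some later time.
This causes an event, a contradiction.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:gen}]
For $P\subseteq S$ and $q\in S\setminus P$, let
\[
  J(q,P)=\{s\ge t\mid\{q\}[s]\not\subseteq P[s]\}.
\]
An inclusion $\{q\}[s]\subseteq P[s]$ persists at all later times.
So the sets $J(q,P)$ are initial segments of $\{t,t+1,\ldots\}$, and they are linearly ordered by inclusion.
Start with $P_0=\varnothing$.
For $1\le i\le c$, choose $q_i\in S\setminus P_{i-1}$ such that $J(q_i,P_{i-1})$ is largest, and let $P_i=P_{i-1}\cup\{q_i\}$.
This is possible because $|S|\ge c$.

We show by induction that $|P_i[s]|\ge i$ for all $s\ge t$.
If $P_{i-1}[s]=S[s]$, then $|P_i[s]|\ge c\ge i$.
Otherwise $s\in J(q,P_{i-1})$ for some $q$, and hence $s\in J(q_i,P_{i-1})$.
Then $|P_i[s]|>|P_{i-1}[s]|\ge i-1$.
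The set $P_c$ is as required.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:search}]
Let $Y$ be a $c$-balanced thread of $H$.
Choose $t_0$ such that the thread equation and both size bounds hold from time $t_0$ on.
For each $t\ge t_0$, apply Lem.~\ref{lem:gen} to $Y_t$, and call the resulting $c$-element set $P^*_t$.
A searcher with $X_t=P^*_t$ never fails from time $t$ on, since its set keeps at least $c$ elements and stays inside $Y$.

Let $N=\binom nc$, and choose the $\lambda=4nN$ entries of the list independently and uniformly.
The configuration of the searcher at time $t_0$ depends on the list.
We therefore consider all configurations $(S,j)$ with $S\subseteq H_{t_0}$ and $0\le j<\lambda$.

Fix one of them, and start the searcher in it at time $t_0$.
Let $1\le i\le\lambda$, and read list positions modulo $\lambda$.
Whether an $i$-th failure occurs, and at which time $t$, depends only on $P_{j+1},\dots,P_{j+i-1}$.
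The entry $P_{j+i}$ is independent of these.
It equals $P^*_{t+1}$ with probability $1/N$, and then there is no further failure.
So the probability of more than $\lambda$ failures is at most $(1-1/N)^\lambda\le e^{-4n}$.

There are at most $2^n\lambda\le4n\cdot4^n\le16^n<e^{4n}$ configurations.
By the union bound, some list has at most $\lambda$ failures from each of them.
This includes the configuration that its own searcher reaches at time $t_0$.
After the last failure, $X$ satisfies the thread equation and both size bounds.
\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:small}]
It suffices to treat one disjunct.
The components are the automata of all plans.
A plan has $O(\log n)$ lists, each of length $2^{O(n)}$, so there are $2^{2^{O(n)}}$ plans.
By Lem.~\ref{lem:sound}, each component accepts only words of $\lang(\A)$.

Let $u\in\lang(\A)$.
We choose a plan step by step, starting from the live region $H^0=R$.
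Suppose that $H^i$ is live, and let $c_i=\bal(H^i)$.
If $c_i\ge1$, choose a $c_i$-list by Lem.~\ref{lem:search}, and let $H^{i+1}$ be a live side of the thread that its searcher computes.
The region $H^i$ does not depend on this choice or on later ones.
By Lem.~\ref{lem:halve} we have $c_i\le n/2^{1+\lfloor i/2\rfloor}$.
So $c_d=0$ for some $d\le2\lfloor\log n\rfloor$, and we have a plan.
Its automaton accepts $u$ by Lem.~\ref{lem:exact}.

A state of the automaton consists of the index of the exact unit, the list positions, and the chain
\[
  H^0_t\supseteq H^1_t\supseteq\dots\supseteq H^d_t\supseteq Z_t\supseteq M_t .
\]
The sets $X^i_t$ can be recovered from the chain and the plan, so the state and the next letter determine the next state.
The Rabin pair is given by the resets and breakpoints of the exact unit.
There are at most $(d+4)^n$ chains.
We have $\log\binom nc\le c\log(en/c)$, and the right-hand side increases with $c$ for $0<c\le n$.
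Therefore
\[
  \sum_{i<d}\log\binom n{c_i}\ \le\ 2\sum_{r\ge1}\frac n{2^r}\,(r+\log e)\ =\ 2n(2+\log e)\ <\ 7n .
\]
The number of states is at most
\[
  k\cdot(2\log n+4)^n\cdot(4n)^{2\log n}\cdot2^{7n}\ =\ k\cdot2^{n\log\log n+O(n)} .
\]
This completes the proof.
\qed
\end{proof}

\begin{proof}[of Cor.~\ref{cor:bool}]
Bring the TELA into DNF, and fix a disjunct and a plan.
Replace the automaton of the plan by $k$ copies, where the exact unit of copy $l$ keeps its index at $l$ forever.
Each copy has $2^{n\log\log n+O(n)}$ states, and all copies compute the same region $H=H^d$.
We take the intersection of their languages, and then the union over all plans and disjuncts.

The proof of Lem.~\ref{lem:exact} does not use that the index changes.
So the plan chosen for a word $u\in\lang(\A)$ in the previous proof makes all $k$ copies accept $u$.

Conversely, suppose that all copies accept $u$.
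Facts (a) and (b) from the proof of Lem.~\ref{lem:sound} hold for each copy.
Let $t$ be large and $1\le l\le k$.
Take consecutive breakpoints $r<r'$ of copy $l$ with $r\ge t$.
Then $H_{r'}=M_{r'}\ne\varnothing$.
By (b) and (a), every vertex of $H$ at time $r'$ is reached from a vertex of $H$ at time $t$ by a path with an $l$-edge.
Repeat this from time $r'$ with the next value of $l$, in cyclic order.
K\"onig's lemma gives an accepting path, so $u\in\lang(\A)$.
\qed
\end{proof}

\begin{proof}[of Prop.~\ref{prop:lower}]
Let all $n$ states be initial and all transitions accepting.
For each $P\subseteq Q$ there is a letter $a_P$ with the transitions $Q\times\{a_P\}\times P$.
For each $p\in Q$ there is a letter $e_p$ with the transitions $\{p\}\times\{e_p\}\times Q$.
A \emph{block} is a word $a_Pe_p$ with $p\in P$.
Every infinite sequence of blocks is accepted.

Consider a decomposition, and call a state of a component \emph{dead} if no word is accepted from it.
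Successors of dead states are dead.
There are a component $\D$ and a finite sequence of blocks $x$ such that, for every block $y$, the state of $\D$ after $xy$ is not dead.
Otherwise we could drive the components into dead states one after another, with one block each.
Continuing with arbitrary blocks would then give an accepted word that no component accepts.

Suppose that $xa_P$ and $xa_{P'}$ lead to the same state of $\D$, where $p\in P\setminus P'$.
Then the state after $xa_{P'}e_p$ equals the state after $xa_Pe_p$, so it is not dead.
But the B\"uchi automaton has no run on $xa_{P'}e_p$, a contradiction.
Hence the $2^n$ words $xa_P$ lead to different states of $\D$.
\qed
\end{proof}

\end{document}
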